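# Locally maximum volume search by block exchanges

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a deterministic algorithm that finds $n$ columns of $c$-locally maximum volume in an $r\times N$ matrix, $r\leqslant N$, by exchanging many columns at a time. Let $m=\min(n,r)$. For every fixed integer $q\geqslant1$ and any nondegenerate starting submatrix, it reaches $c=O(\log^q 2m)$ after $\tilde O(m^{1/q})$ exchanges. In exact arithmetic this takes $\tilde O(Nr^{\omega-1}m^{1/q})$ operations, where $\omega$ is a matrix multiplication exponent, or parallel depth $\tilde O(m^{1/q})$. Here $\tilde O$ hides powers of $\log N$ and of the double logarithm of the initial volume ratio. The output is locally optimal at all distances: replacing any $k$ of its columns increases the volume by at most $c^k$.

**KEYWORDS:**
subset selection, locally maximum volume, rank-revealing factorization, fast matrix multiplication, parallel algorithms

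## 1 | INTRODUCTION

We study how fast one can select $n<N$ columns of locally maximum volume in a matrix $R\in\mathbb R^{r\times N}$, $r\leqslant N$. Put $m=\min(n,r)$. For a set $S$ of $n$ indices, the volume $\mathcal V(R_S)$ is the product of the $m$ singular values of the column submatrix $R_S$. The submatrix is nondegenerate if its volume is positive.

**Definition 1.** A nondegenerate submatrix $R_S$ is *totally $c$-dominant* if

$$\mathcal V(R_T)\leqslant c^{|T\setminus S|}\,\mathcal V(R_S)\qquad\text{for all } T \text{ with } |T|=n.$$

If the inequality is required only for $|T\setminus S|=1$, the submatrix has *$c$-locally maximum volume*.

Locally maximum volume bounds every interpolation coefficient, and it underlies strong rank-revealing factorizations [1, 2, 3]. The standard algorithms reach it by exchanging one column at a time [1, 4]. Osinsky [5] extended this search to $n>r$ and proved that $2r\log_c n$ exchanges, each increasing the squared volume by a factor $c$, suffice after column pivoting. Osinsky and Kozyrev [6] reduced the logarithmic factor. These bounds remain at least linear in $m$. Each exchange depends on the previous one, which obstructs both parallel execution and fast matrix multiplication.

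We show that this long chain of dependent steps can be avoided when $c$ is polylogarithmic. For any prescribed $n$, any nondegenerate start and any fixed $q$, the algorithm block-dominant finds a totally $O(\log^q2m)$-dominant submatrix after $\tilde O(m^{1/q})$ block exchanges (Theorem 1). Each exchange is computed by polylogarithmically many matrix products and inversions. In particular, the pivots of a strong rank-revealing QR factorization of an $N\times N$ matrix, with prescribed rank and polylogarithmic interpolation coefficients, can be found in $\tilde O(N^{\omega+\varepsilon})$ exact operations for every fixed $\varepsilon>0$.

The proof has two parts. First, we find one block exchange that collects a constant share of the largest possible gain in log-volume, after that gain is discounted by a factor $O(\log 2m)$ per column. Second, when no large gain is found, we increase the weights of the selected columns by this factor. This makes the remaining *global* gain small, and so limits the length of every later chain of improvements. Only $q$ reweightings are needed.

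## 2 | KNOWN ALGORITHMIC BOUNDS FOR LOCALLY MAXIMUM VOLUME

Table 1 compares the new algorithm with the known ones.

**Table 1** Methods for finding $n$ columns of $c$-locally maximum volume in $R\in\mathbb R^{r\times N}$.

| Method | Factor $c$ | Dependent steps | Complexity |
|---|---|---|---|
| Strong RRQR [1], $n\leqslant r$ | any fixed $c>1$ | $O(n\log N)$ | $O(Nrn\log N)$ |
| maxvol [4, 5], $n=r$ | any fixed $c>1$ | $O(r\log r)$ | $O(Nr^2\log r)$ |
| dominant [5], $n\geqslant r$ | any fixed $c>1$ | $O(r\log n)$ | $O(Nnr\log n)$ |
| dominant, initialized as in [6] | any fixed $c>1$ | $O(r)$ after initialization | $O(Nnr+Nr^2\log\log r)$ |
| Parallel volume sampling [7], $n=r$, randomized | $O(\sqrt{rN})$ | polylogarithmic | polynomial |
| NEW ALGORITHM | | | |
| block-dominant, any $n$, fixed $q$ | $O(\log^q2m)$, at all distances | $\tilde O(m^{1/q})$ | $\tilde O(Nr^{\omega-1}m^{1/q})$ |

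The factor for volume sampling follows from Markov's inequality, since the expected sum of the squared volume ratios over all single exchanges is at most $r(N-r)$. Derandomized volume sampling [8] and tournament pivoting [9] also avoid local search, but do not provide a polylogarithmic bound on $c$ for $n=r$.

Single exchanges do not guarantee total dominance with a small factor. Let $R=[I\;\;H]$, where $H$ is a Hadamard matrix of order $r$. The block $I$ has $1$-locally maximum volume, but it is not totally $c$-dominant for any $c<\sqrt r$, because $|\det H|=r^{r/2}$. The difficult range is $n$ close to or below $r$. For $n\geqslant 2r$, the columnwise bound of [5] and Hadamard's inequality make the two notions equivalent up to a constant.

Nikolov [10] approximates the maximum volume within $e^{O(n)}$ for $n\leqslant r$, but this does not control nearby submatrices. Since approximation within $c^r$ is NP-hard for $n=r$ and some $c>1$ [11], one cannot expect total dominance with $c$ arbitrarily close to $1$.

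The closest earlier result is the comparison of the factorization norm $\gamma_2$ with the largest normalized minor, up to a logarithm, by Matoušek, Nikolov and Talwar [12]. It detects whether some large minor exists, and so suggests a polynomial-time search for a totally $O(\log r)$-dominant square submatrix. A sublinear number of exchanges requires more: the minor must capture a fixed share of the whole available gain.

Several other ideas that we use have earlier sources. Exact optimality after a bounded reweighting is the notion of a certified solution [13]. Exchanges of several columns appear in [14], and thresholds that grow in phases appear in distributed local search [15]. Our multiplicative iteration and its telescoping analysis follow the John ellipsoid algorithm of [16]. Our rounding is a deterministic version of stochastic localization [17], which was applied to parallel sampling in [7].

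## 3 | BLOCK EXCHANGE SEARCH

We work in exact real arithmetic, with comparisons, exponentials and logarithms at unit cost. Fix $\omega>2$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. A *round* is a computation that has a sequential implementation with $O(Nr^{\omega-1})$ operations and a parallel implementation of depth $O(\log^2N)$ on polynomially many processors. The two implementations may differ.

A matrix of order at most $N$ is *structured* if it is stored as a diagonal matrix plus a product of two factors with inner dimension $O(r)$. Sums, products, inverses, diagonals and principal minors of structured matrices take one round. Indeed, the Woodbury and Sylvester identities reduce inverses and determinants to order $O(r)$, where [18, 19] apply. The diagonal term of an invertible structured matrix has only $O(r)$ zeros, which can be removed by changing the low-rank term.

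We write $M[U]$ for the principal submatrix on $U$, with $\det M[\emptyset]=1$. Also, $\bar S$ is the complement of $S$, $S\triangle U$ is the symmetric difference, and $z^U=\prod_{i\in U}z_i$.

Let $S$ be the current set of columns. Call $U$ *balanced* if $|U\cap S|=|U\setminus S|$. The first lemma extends the exchange criteria of [1, 5] to blocks. It is a form of the principal pivot identity [20].

**Lemma 1.** Let $R_S$ be nondegenerate and $C=R_S^+R_{\bar S}$. Put

$$D=(R_S^TR_S)^{-1},\qquad E=R_{\bar S}^T(I-R_SR_S^+)R_{\bar S}\qquad\text{if } n\leqslant r,$$

$$D=I-R_S^+R_S,\qquad E=I+C^TC\qquad\text{if } n>r.$$

Then, for every balanced $U$,

$$\frac{\mathcal V^2(R_{S\triangle U})}{\mathcal V^2(R_S)}=\det B[U],\qquad B=\begin{bmatrix}D&-C\\ C^T&E\end{bmatrix}.\tag{1}$$

*Proof.* Let $\Pi_T$ be the coordinate projector on $T$. For a square matrix $G$ with $G[S]$ invertible, put $G'=(\Pi_S+\Pi_{\bar S}G)(\Pi_{\bar S}+\Pi_SG)^{-1}$. For $T=S\triangle U$ we have

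$$(\Pi_{\bar U}+\Pi_UG')(\Pi_{\bar S}+\Pi_SG)=\Pi_{\bar T}+\Pi_TG.$$

Hence $\det G'[U]=\det G[T]/\det G[S]$. If $n\leqslant r$, the choice $G=R^TR$ gives $G'=B$.

If $n>r$, take $G=R^TR+\varepsilon I$, so that $\det G[T]=\varepsilon^{n-r}\det(R_TR_T^T+\varepsilon I)$. Multiplying the first diagonal block of $G'$ by $s>0$ and dividing the second by $s$ is a diagonal congruence that preserves balanced minors. With $s=\varepsilon$, the resulting matrix tends to $B$ as $\varepsilon\to0$. □

The blocks $D$ and $E$ are positive semidefinite, and the off-diagonal part of $B$ is skew-symmetric of rank at most $2m$. We first search for large minors in these parts, ignoring the balance condition.

Let $M$ be positive semidefinite or skew-symmetric, and put $\Gamma(M)=\max_U\ln\det M[U]\geqslant0$. For a positive vector $z$ and $Z=\operatorname{diag}(z)$, define

$$\tilde M=Z^{1/2}MZ^{1/2},\qquad Q=(I+\tilde M)^{-1},\qquad P=I-Q,$$

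$$g(z)=\det(I+\tilde M)=\sum_Uz^U\det M[U],\qquad p_i(z)=P_{ii}=z_i\frac{\partial\ln g}{\partial z_i}.$$

All coefficients of $g$ are nonnegative. Thus $p_i$ is the probability that $i\in U$ when $U$ is drawn with probability $z^U\det M[U]/g(z)$.

**Lemma 2.** We have $\|P\|_2\leqslant1$, $\|Q\|_2\leqslant1$ and $\sum_ip_i\leqslant2\ln g$. The $i$-th row and the $i$-th column have squared lengths at most $p_i$ in $P$, and at most $1-p_i$ in $Q$.

*Proof.* Since $\tilde M+\tilde M^T\succeq0$,

$$Q+Q^T=Q^T(2I+\tilde M+\tilde M^T)Q\succeq2Q^TQ.$$

Substituting $Q=I-P$ gives $P+P^T\succeq2P^TP$. The same inequalities hold for the transposes, and they imply all the norm bounds. Finally, $\operatorname{tr}P\leqslant\operatorname{tr}(I-Q^TQ)\leqslant-\ln\det(Q^TQ)=2\ln g$. □

The next lemma bounds all principal minors at once, using only the numbers $p_i$ at several scales.

**Lemma 3.** For an integer $\Lambda\geqslant0$, put $\bar p_i(z)=\sum_{\ell=0}^\Lambda2^{-\ell}p_i(2^\ell z)$. For every $U$,

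$$z^U\det M[U]\leqslant g(z)\prod_{i\in U}\tfrac54\left(\bar p_i(z)+2^{-\Lambda}\right).\tag{2}$$

If $M$ is positive semidefinite, then also $z^U\det M[U]\leqslant g(z)\prod_{i\in U}p_i(z)$.

*Proof.* Let $P_\ell=2^\ell\tilde M(I+2^\ell\tilde M)^{-1}$ be the matrix $P$ at the point $2^\ell z$. Direct calculation gives

$$\tilde M=P_0(I+\tilde M)P_0+P_0,\qquad 2^{-\ell}P_\ell-2^{-\ell-1}P_{\ell+1}=2^{-\ell-1}P_\ell P_{\ell+1}.$$

Therefore

$$\tilde M=P_0(I+\tilde M)P_0+\sum_{\ell=0}^{\Lambda-1}2^{-\ell-1}P_\ell P_{\ell+1}+2^{-\Lambda}P_\Lambda=X\Sigma Y.$$

Here $\Sigma=\operatorname{diag}(I+\tilde M,I,\dots,I)$. The block row $X$ consists of $P_0$, the matrices $2^{-(\ell+1)/2}P_\ell$, and $2^{-\Lambda/2}P_\Lambda$. The block column $Y$ consists of $P_0$, the matrices $2^{-(\ell+1)/2}P_{\ell+1}$, and $2^{-\Lambda/2}I$. By Lemma 2,

$$\|X_{i,:}\|_2^2\leqslant\tfrac32\bar p_i+2^{-\Lambda},\qquad\|Y_{:,i}\|_2^2\leqslant\bar p_i+2^{-\Lambda}.$$

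All singular values of $\Sigma$ are at least $1$, so the product of the largest $|U|$ of them is at most $\det\Sigma=g(z)$. Taking the exterior power of order $|U|$ and applying Hadamard's inequality, we get

$$\det\tilde M[U]\leqslant g(z)\prod_{i\in U}\|X_{i,:}\|_2\|Y_{:,i}\|_2.$$

This proves (2), because $\sqrt{3/2}<5/4$. In the positive semidefinite case, apply the same argument to $\tilde M=P^{1/2}(I+\tilde M)P^{1/2}$. □

We also need to turn weights into a set. Since $g(y)\leqslant e^{\Gamma(M)}\prod_i(1+y_i)$, some $U$ has $\ln\det M[U]\geqslant\ln g(y)-\sum_iy_i$. Almost the same value can be reached in few rounds.

**Lemma 4.** Let $M$ be structured, and positive semidefinite or skew-symmetric. Given a positive vector $y$, one can deterministically find, in $O(\log^2N)$ rounds, a set $U$ with

$$\ln\det M[U]\geqslant0.96\ln g(y)-1.02\sum_iy_i-0.02.$$

The proof is in Appendix A. From now on we fix

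$$\alpha=6\left(\lceil\log_2m\rceil+7\right),\qquad K=40\alpha.\tag{3}$$

---

**Algorithm 1** large-minor

**Require:** Structured $M$, either positive semidefinite or skew-symmetric of rank at most $2m$.
**Ensure:** A set $U$ with a large principal minor.

1. If $M$ is positive semidefinite, set $\Lambda:=\Lambda_0:=0$. Otherwise set $\Lambda:=\lceil\log_2N\rceil+6$ and $\Lambda_0:=\lceil\log_2m\rceil+6$.
2. Set $\theta:=1/(64N)$, $\tau:=\lceil\log_2(2/\theta)\rceil$ and $z_i^{(0)}:=\theta/\alpha$ for all $i$.
3. **for** $t:=0$ to $\tau-1$ **do** $z_i^{(t+1)}:=\max\{\bar p_i(z^{(t)}),\theta\}/\alpha$ for all $i$.
4. Let $z$ maximize $g$ among $z^{(0)},\dots,z^{(\tau-1)}$.
5. Apply Lemma 4 to $y=2^\ell z$ for $\ell=0,\dots,\Lambda_0$.
6. Among the resulting sets and $\emptyset$, return one with the largest minor.

---

**Proposition 1.** Algorithm 1 returns a set $U$ whose gain $\gamma=\ln\det M[U]\geqslant0$ satisfies

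$$\Gamma\left(M/(5\alpha)\right)\leqslant6.5\gamma+0.21.$$

It takes $O(\log^3N)$ rounds, and $O(\log^2N)$ rounds if $M$ is positive semidefinite.

*Proof.* In both cases Lemma 3 gives, for every set $T$ and every $t<\tau$,

$$\ln\det M[T]\leqslant\ln g(z^{(t)})+\sum_{i\in T}\ln\left(\tfrac52\alpha\,z_i^{(t+1)}/z_i^{(t)}\right).$$

Average over $t$. The ratios telescope, and $z_i^{(\tau)}/z_i^{(0)}\leqslant2/\theta\leqslant2^\tau$ because $\bar p_i\leqslant2$. Hence $\ln\det M[T]\leqslant\ln g(z)+|T|\ln(5\alpha)$, and so

$$\Gamma\left(M/(5\alpha)\right)\leqslant\psi(z),\qquad\text{where }\ \psi(z)=\sum_{\ell=0}^\Lambda2^{-\ell}\ln g(2^\ell z).\tag{4}$$

The function $\psi$ is convex in the variables $\ln z_i$, with gradient $\bar p$. Step 3 maximizes $\bar p_i\ln x-\alpha x$ over $x\geqslant\theta/\alpha$. It follows that $\psi-\alpha\sum_iz_i$ does not decrease along the iteration. Its initial value is at least $-N\theta$, so

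$$\alpha\sum_iz_i\leqslant\psi(z)+1/64.\tag{5}$$

Let $\psi_0$ be the part of the sum $\psi(z)$ with $\ell\leqslant\Lambda_0$. In the skew-symmetric case $g$ has degree at most $2m$. Thus $\ln g(2^\ell z)\leqslant\ln g(2^{\Lambda_0}z)+2m(\ell-\Lambda_0)\ln2$ for $\ell>\Lambda_0$, which gives

$$\psi(z)\leqslant2\psi_0+2^{-\Lambda_0}\cdot4m\ln2\leqslant2\psi_0+0.044.\tag{6}$$

In the positive semidefinite case the last bound is trivial, since $\psi(z)=\psi_0$.

Now add the inequalities of Lemma 4 with weights $2^{-\ell}$, whose sum is at most $2$. Using $\Lambda_0+1\leqslant\alpha/6$, then (5) and (6), we obtain

$$2(\gamma+0.02)\geqslant0.96\,\psi_0-0.17\,\alpha\sum_iz_i\geqslant0.31\,\psi(z)-0.024.$$

Together with (4), this proves the inequality. Step 3 takes $O(\tau(\Lambda+1))$ rounds, and step 5 uses Lemma 4 exactly $\Lambda_0+1$ times. □

Next we restore the balance condition. Let $\Delta(B)$ be the maximum of $\ln\det B[U]$ over balanced sets.

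**Proposition 2.** Let $B$ be a structured matrix of the block form (1), with $D,E\succeq0$ and $\operatorname{rank}C\leqslant m$. In $O(\log^3(N+\Delta(B)))$ rounds one can find a balanced set $U$ whose gain $\gamma=\ln\det B[U]\geqslant0$ satisfies

$$\Delta(B/K)\leqslant20\gamma+0.63.\tag{7}$$

*Proof.* For any $H\succeq0$ and any skew-symmetric $W$,

$$\max(\det H,\det W)\leqslant\det(H+W)\leqslant\det(I+H)\det(I+W).\tag{8}$$

Indeed, in an orthonormal eigenbasis of $H$ we have $\det(H+W)=\sum_T\det H[\bar T]\det W[T]$, and all these minors are nonnegative.

Let $W=B-\operatorname{diag}(D,E)$. For any $s>0$, the balanced minors of $B$ equal those of $\operatorname{diag}(sD,E/s)+W$. Divide this matrix by $10\alpha$ and apply (8) to its principal submatrices. Since $\det(I+M[T])\leqslant2^{|T|}e^{\Gamma(M)}$ and $K=4\cdot10\alpha$,

$$\Delta(B/K)\leqslant\Gamma\left(\frac{sD}{10\alpha}\right)+\Gamma\left(\frac E{10\alpha s}\right)+\Gamma\left(\frac W{5\alpha}\right).$$

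Denote by $a(s)$, $b(s)$ and $\gamma_1$ the gains of Algorithm 1 on $sD/2$, $E/(2s)$ and $W$. By Proposition 1,

$$\Delta(B/K)\leqslant6.5\left(a(s)+b(s)+\gamma_1\right)+0.63\qquad\text{for every } s>0.\tag{9}$$

The set returned for $W$ has a nonzero minor in $W$, so it is balanced. By (8), its gain in $B$ is at least $\gamma_1$. This is our first candidate.

Let $d_1$ and $d_2$ be the largest diagonal entries of $D$ and $E$. By Hadamard's inequality, $a(s)=0$ when $sd_1\leqslant2$, and $b(s)=0$ when $d_2\leqslant2s$. If $d_1d_2\leqslant4$, both vanish for some $s$, and the first candidate satisfies (7).

Otherwise consider $s=2^j/d_1$ for $0\leqslant j\leqslant\lceil\log_2(d_1d_2)\rceil$. We have $a\leqslant b$ at the first point and $a\geqslant b$ at the last. Bisection finds $s$ with

$$a(s)\leqslant b(s),\qquad a(2s)\geqslant b(2s).$$

It needs $O(\log(2+\Delta(B)))$ calls, because $d_1d_2\leqslant e^{\Delta(B)}$. Put $\gamma_2=\min(a(2s),b(s))$. At one of the points $s$ and $2s$ we have $a+b\leqslant2\gamma_2$. The calls have also produced sets $\mathcal I\subseteq S$ and $\mathcal J\subseteq\bar S$ with

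$$\ln\det(sD)[\mathcal I]\geqslant\gamma_2,\qquad\ln\det(E/s)[\mathcal J]\geqslant\gamma_2.$$

We shrink the larger of these sets to the size $k$ of the smaller, keeping its log-determinant $f$ nonnegative. Start with $X=\emptyset$ and with $X'$ equal to the whole set. The chord joining $(|X|,f(X))$ and $(|X'|,f(X'))$ is then nonnegative at $k$. While $|X|<k<|X'|$, split $X'\setminus X$ into nearly equal parts $Y_1$ and $Y_2$. The Hadamard–Fischer inequality

$$f(X\cup Y_1)+f(X\cup Y_2)\geqslant f(X)+f(X')$$

shows that one of the sets $X\cup Y_i$ lies on or above the chord. Replace $X$ or $X'$ by this set so that $k$ stays between the two sizes. The value of the chord at $k$ does not decrease. After $O(\log N)$ rounds, one endpoint has size $k$ and satisfies $f\geqslant0$.

The union of the two resulting sets is balanced, and by (8) its gain in $B$ is at least $\gamma_2$. We return the better of the two candidates. Then $\gamma\geqslant\max(\gamma_1,\gamma_2)$, and (9) gives (7). □

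The main algorithm maximizes the weighted squared volume $w^T\mathcal V^2(R_T)$, where $w^T=\prod_{i\in T}w_i$. Lemma 1 holds for this objective with $B$ replaced by $\Omega B\Omega$. Here $\Omega$ is diagonal, with entries $w_i^{-1/2}$ on $S$ and $w_i^{1/2}$ on $\bar S$. We write $\operatorname{exchange}(S,w)$ for the pair $(U,\gamma)$ that Proposition 2 produces for this matrix. The matrix is formed from $R$ anew at each call, so it is structured.

---

**Algorithm 2** block-dominant

**Require:** $R\in\mathbb R^{r\times N}$, a set $S$ of $n$ columns with positive volume, an integer $q\geqslant1$.
**Ensure:** The updated set $S$, with $R_S$ totally $2K^q$-dominant.

1. $w:=(1,\dots,1)$, $\ \beta:=m\ln(nK^2)$, $\ L:=(33\beta/2)^{1/q}$, $\ \delta_j:=22\beta L^{-j}$ for $j=0,\dots,q$
2. **while** $(U,\gamma):=\operatorname{exchange}(S,w)$ has $\gamma\geqslant\beta$ **do** $S:=S\triangle U$
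3. **for** $j:=1$ to $q$ **do**
4. &emsp;**while** $(U,\gamma):=\operatorname{exchange}(S,w)$ has $\gamma\geqslant\delta_j/40$ **do** $S:=S\triangle U$
5. &emsp;$w_i:=K^2w_i$ for all $i\in S$
6. **end for**

---

**Theorem 1.** Let $R\in\mathbb R^{r\times N}$, $r\leqslant N$, $1\leqslant n<N$ and $m=\min(n,r)$. Let $S_0$ be a set of $n$ columns with positive volume, and put

$$\Delta_0=\ln\frac{\max_{|T|=n}\mathcal V^2(R_T)}{\mathcal V^2(R_{S_0})}.$$

For every integer $q\geqslant1$, Algorithm 2 started from $S_0$ returns a totally $c$-dominant submatrix with

$$c=2K^q,\qquad K=240\left(\lceil\log_2m\rceil+7\right).$$

It computes

$$O\left(q\,(m\log2n)^{1/q}+\log(2+\Delta_0)\right)$$

block exchanges, each in $O(\log^3(N+\Delta_0))$ rounds.

*Proof.* Let $B$ be the current weighted matrix. Then $\Delta=\Delta(B)$ is the logarithm of the ratio between the maximum of the weighted objective and its current value. An accepted exchange reduces $\Delta$ by $\gamma$. Step 5 multiplies each balanced minor $\det B[U]$ by $K^{-|U|}$, so it replaces $\Delta$ by $\Delta(B/K)$. In particular, $\Delta\leqslant\Delta_0$ throughout, which gives the cost of one exchange.

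During step 2 all weights equal $1$, and we claim that

$$\Delta\leqslant\Delta(B/K)+\beta.\tag{10}$$

For $n\leqslant r$ this holds because balanced sets have at most $2m$ elements. For $n>r$, the Cauchy–Binet formula shows that an optimal set contains $r$ columns $T_0$ that carry at least the fraction $n^{-r}$ of its squared volume. Complete $T_0$ to $n$ columns using elements of $S$. This does not reduce the volume, and the resulting set differs from $S$ in at most $r$ columns. Again (10) follows.

By (7), (10) and $\beta\geqslant1$, we have $\Delta\leqslant22\max(\gamma,\beta)$. Each exchange accepted in step 2 therefore multiplies $\Delta$ by at most $21/22$, and it requires $\Delta\geqslant1$. So there are $O(\log(2+\Delta_0))$ such exchanges, and afterwards $\Delta\leqslant22\beta=\delta_0$.

Suppose that phase $j$ starts with $\Delta\leqslant\delta_{j-1}$. It accepts at most $40\delta_{j-1}/\delta_j=40L$ exchanges. When the loop stops, (7) gives

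$$\Delta(B/K)\leqslant\delta_j/2+0.63\leqslant\delta_j,$$

since $\delta_j\geqslant\delta_q=4/3$. Thus $\Delta\leqslant\delta_j$ after step 5. As $\beta=O(m\log2n)$, induction proves the bound on the number of exchanges.

At the end $\Delta\leqslant4/3<\ln4$, and all weights lie in $[1,K^{2q}]$. For every $T$ with $|T|=n$,

$$\mathcal V^2(R_T)\leqslant4\,\frac{w^{S\setminus T}}{w^{T\setminus S}}\,\mathcal V^2(R_S)\leqslant4K^{2q|T\setminus S|}\,\mathcal V^2(R_S).$$

This implies total $2K^q$-dominance. □

## 4 | RESULTS

The starting set has little effect on the complexity. If $\operatorname{rank}R\geqslant m$, a nondegenerate set can be found in one round: sequentially by [18], or in parallel from the ranks of the leading column blocks, using [19]. If $R$ has $b$-bit integer entries, every such set has $\Delta_0=O(m(b+\log N))$ by Hadamard's inequality. The factors hidden in $\tilde O$ are then powers of $\log(Nb)$.

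Table 2 lists several choices of $q$.

**Table 2** Special cases of Theorem 1 for $m\geqslant4$ and fixed $\varepsilon>0$. The sequential operation count is $Nr^{\omega-1}$ times the last column.

| Parameter $q$ | Factor $c$ | Exchanges, and parallel depth |
|---|---|---|
| $1$ | $O(\log m)$ | $\tilde O(m)$ |
| $\lceil1/\varepsilon\rceil$ | $O(\log^{\lceil1/\varepsilon\rceil}m)$ | $\tilde O(m^\varepsilon)$ |
| $\lceil\sqrt{\log m/\log K}\rceil$ | $m^{o(1)}$ | $\tilde O(m^{o(1)})$ |
| $\lceil\varepsilon\log m/\log K\rceil$ | $O(m^\varepsilon\log m)$ | $\tilde O(1)$ |

All estimates based on $c$-locally maximum volume apply to the output, and total dominance gives further ones.

**Corollary 1.** Let $S$ be the output of Algorithm 2, $c=2K^q$ and $C=R_S^+R_{\bar S}$.

1. If $n\leqslant r$, then after the columns in $S$ are multiplied by $c$, the set $S$ has globally maximum volume.

2. If $n\leqslant r$, place the columns $S$ first and let $T_{11}\in\mathbb R^{n\times n}$, $T_{12}$, $T_{22}$ be the blocks of the triangular QR factor. For all $i$ and $j$,
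$$\left(T_{11}^{-1}T_{12}\right)_{ij}^2+\left\|(T_{11}^{-1})_{i,:}\right\|_2^2\left\|(T_{22})_{:,j}\right\|_2^2\leqslant c^2.$$
This is the strong rank-revealing condition of [1] with parameter $f=c$.

3. If $n=r$, every $k\times k$ minor of $C$ is at most $c^k$ in absolute value, and
$$\sigma_k(C)\leqslant\frac{ec\sqrt{r(N-r)}}k,\qquad1\leqslant k\leqslant\min(r,N-r).$$

*Proof.* The scaling in the first statement multiplies $\mathcal V(R_T)$ by $c^{n-|T\setminus S|}$. The second statement is (1) for $U=\{i,j\}$. For $n=r$, the absolute values of the minors of $C$ are volume ratios. Hence

$$\sigma_k^{2k}(C)\leqslant\sum_{|\mathcal I|=|\mathcal J|=k}(\det C_{\mathcal I,\mathcal J})^2\leqslant\binom rk\binom{N-r}kc^{2k}.$$

The bound $\binom ak\leqslant(ea/k)^k$ completes the proof. □

The estimate of $\sigma_k$ fails for ordinary locally maximum volume: the Hadamard example of Section 2 has $c=1$ and $\sigma_r(C)=\sqrt r$.

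Rows and columns can also be selected together, by the reduction of Schork and Gondzio [21]. In this case a tolerance determines the rank. Below, $\|\cdot\|_{\max}$ is the largest absolute value of an entry.

**Corollary 2.** Let $A\in\mathbb R^{r\times N'}$ and $t>0$. Algorithm 2, applied to $[tI\;\;A]$ with $n=r$, yields a nonsingular, possibly empty, square submatrix $\hat A=A_{\mathcal I,\mathcal J}$ such that, with $c=2K^q$,

$$\|\hat A^{-1}A_{\mathcal I,:}\|_{\max}\leqslant c,\qquad\|A_{:,\mathcal J}\hat A^{-1}\|_{\max}\leqslant c,$$

$$\|A-A_{:,\mathcal J}\hat A^{-1}A_{\mathcal I,:}\|_{\max}\leqslant ct,\qquad\|\hat A^{-1}\|_{\max}\leqslant c/t.$$

*Proof.* The selected set consists of some columns $\mathcal J$ of $A$ and the columns of $tI$ outside some set $\mathcal I$. Its volume is $t^{r-|\mathcal I|}|\det\hat A|$. A single exchange replaces a column of $\hat A$, replaces a row, adds a row and a column, or removes a row and a column. By Cramer's rule and the Schur complement formula, these four cases give the four inequalities. □

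## 5 | CONCLUSION

For any prescribed number of columns, locally maximum volume with a polylogarithmic factor can be reached in $\tilde O(m^\varepsilon)$ block exchanges and $\tilde O(Nr^{\omega-1}m^\varepsilon)$ exact operations, for every fixed $\varepsilon>0$. The same factor controls exchanges of any number of columns. For $n\leqslant r$, the output therefore has maximum volume in a matrix that differs from $R$ by a polylogarithmic column scaling.

The result is asymptotic. The constants are large, and we have not studied rounding errors or practical performance. Single exchanges remain the way to reach $c$ close to $1$. For $n=r$, we do not know whether a constant factor can be reached with a sublinear number of block exchanges of this cost, or whether total dominance with a constant factor can be reached in polynomial time.

## APPENDIX

## A PROOF OF LEMMA 4

We move the weights from $y$ until the distribution $z^U\det M[U]/g(z)$ concentrates on one set. Write $z_i=y_ie^{h_i}$, regard $g$ and $p_i$ as functions of $h$, and let $\partial_i=\partial/\partial h_i$.

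**Potentials.** Define

$$\mathcal Lu=\sum_i\left(\partial_i^2u+(2p_i-1)\partial_iu\right).$$

Since $\partial_i^2g=\partial_ig=p_ig$, we have $g\,\mathcal Lu=\sum_i(\partial_i^2-\partial_i)(gu)$. Put

$$G=\sum_i\ln(1+z_i)-\ln g,\qquad V=\sum_i\left(p_i+(1-p_i)z_i\right),$$

$$\Psi=\sum_i\left(p_ie^{-h_i/2}+(1-p_i)e^{h_i/2}\right).$$

The functions $ge^G$ and $gV$ are affine in each $z_i$, so $\mathcal Le^G=\mathcal LV=0$. The $i$-th term of $g\Psi$ is $e^{h_i/2}$ times a function that does not depend on $z_i$ and is affine in each other variable. Hence $\mathcal L\Psi=-\Psi/4$.

Set $\epsilon=1/200$, $\mu=1+V(0)$ and

$$F=(1-\epsilon)e^{(G-G(0))/\mu}+\epsilon V/\mu.$$

Then $F\geqslant0$ and $F(0)\leqslant1$. Also $\mathcal LF\leqslant0$, because $x\mapsto x^{1/\mu}$ is concave.

**Smoothness.** Fix a real point $h$, with its matrices $P$ and $Q$. Let $v$ be complex with $\|v\|_\infty\leqslant1/4$. The matrices $\zeta=\operatorname{diag}(e^{v_i}-1)$ and $\zeta'=\operatorname{diag}(e^{-v_i}-1)$ have norms at most $1/3$, and

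$$\frac{g(h+v)}{g(h)}=\det(I+\zeta P)=e^{\sum_iv_i}\det(I+\zeta'Q)\neq0.\tag{A1}$$

Differentiation gives

$$p_i(h+v)=e^{v_i}\left(P-P(I+\zeta P)^{-1}\zeta P\right)_{ii}.$$

The same formula with $-v$, $Q$ and $\zeta'$ gives $1-p_i(h+v)$. By Lemma 2,

$$|p_i(h+v)|\leqslant2p_i(h),\qquad|1-p_i(h+v)|\leqslant2(1-p_i(h)).$$

Consequently,

$$|V(h+v)|\leqslant3V(h),\qquad|\Psi(h+v)|\leqslant3\Psi(h).\tag{A2}$$

Next, $\partial_iG=\chi_i-p_i$, where $\chi_i=z_i/(1+z_i)$. This is the value of $p_i$ for $M=I$, so it obeys the same bound. At real points both $\sum_i\chi_i$ and $\sum_ip_i$ are at most $V$. Therefore

$$|G(h+v)-G(h)|\leqslant4\|v\|_\infty V(h).$$

If $F(h)\leqslant2$, then $V(h)\leqslant400\mu$. In that case $F(h+v)$ is analytic and bounded by $6$ for $\|v\|_\infty\leqslant1/1600$.

**Descent.** Put $\eta=\epsilon/\ln(3N/\epsilon)$ and $\Phi=F+\eta\ln\Psi$. Starting from $h=0$, where $1\leqslant\Psi\leqslant N$, we maintain $\Phi\leqslant\Phi(0)$ and $\Psi\geqslant\epsilon/3$. These conditions imply $F\leqslant1+\epsilon$.

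While $\Psi(h)>\epsilon$, consider $u=F+\eta\Psi/\Psi(h)$, with the denominator fixed at the current point. Then $\mathcal Lu(h)\leqslant-\eta/4$. Choose signs $\xi_i=\pm1$ such that

$$\sum_{i\neq j}\xi_i\xi_j\,\partial_i\partial_ju(h)\leqslant0.\tag{A3}$$

Their computation is described below. Define

$$\varphi(t)=u\left(h+t\xi+t^2\left(p(h)-\tfrac12\mathbf 1\right)\right).$$

By (A3), $\varphi''(0)\leqslant\mathcal Lu(h)\leqslant-\eta/4$. The function $\varphi$ is analytic and bounded by $7$ in a disc whose radius is an absolute constant. Cauchy's estimates give absolute constants $t_0$ and $C_0$ with

$$\tfrac12\left(\varphi(t)+\varphi(-t)\right)\leqslant\varphi(0)-\eta t^2/8+C_0t^4,\qquad0\leqslant t\leqslant t_0.$$

Take $t$ to be a sufficiently small absolute multiple of $\sqrt\eta$, and move to the better of the two points. Then $u$ decreases by $\Omega(\eta^2)$. Since $\ln x\leqslant x-1$, the potential $\Phi$ decreases at least as much. By (A2), applied at the new point, $\Psi$ stays above $\epsilon/3$.

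The total decrease of $\Phi$ is at most $1+\epsilon$. So the process stops after $O(\eta^{-2})=O(\log^2N)$ steps.

**Output.** At the end $\Psi\leqslant\epsilon$. Return $U=\{i:h_i>0\}$. A random set from the current distribution differs from $U$ with probability at most

$$\sum_{i\in U}(1-p_i)+\sum_{i\notin U}p_i\leqslant\Psi\leqslant\epsilon.$$

Thus $\det M[U]\geqslant(1-\epsilon)g/z^U\geqslant(1-\epsilon)e^{-G}$. From $F\leqslant1+\epsilon$ and $\mu\geqslant1$ we get

$$\ln\det M[U]\geqslant-G(0)-\mu\ln\frac{1+\epsilon}{(1-\epsilon)^2}\geqslant\ln g(y)-\sum_iy_i-\frac\mu{50}.$$

Lemma 2 gives $\mu\leqslant1+2\ln g(y)+\sum_iy_i$, which proves the required inequality.

**Cost of a step.** Evaluating $p$ and $u$ takes one round, so it remains to satisfy (A3). By (A1), $\partial_i\partial_jG=P_{ij}P_{ji}$ for $i\neq j$. Both $V$ and $\Psi$ have the form $\sum_k\left(a_k(h_k)p_k+b_k(h_k)\right)$. For $i\neq j$, the mixed derivative of such a sum is

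$$-(a_i'+a_j')P_{ij}P_{ji}-\dot P_{ij}P_{ji}-P_{ij}\dot P_{ji},\qquad\dot P=Q\operatorname{diag}(a)P.$$

The exponential in $F$ adds a multiple of $\nabla G\,\nabla G^T$. All these matrices are structured. Hence, for $i\neq j$, the entry $\partial_i\partial_ju$ is a sum of a bounded number of terms $(x_i^Tv_j)(\tilde x_i^T\tilde v_j)$, with known vectors of length $O(r)$.

Start with all signs equal to $+1$ and merge groups of indices along a balanced binary tree. When groups $\mathcal I$ and $\mathcal J$ are merged, reverse all signs in $\mathcal J$ if

$$\sum_{i\in\mathcal I,\,j\in\mathcal J}\xi_i\xi_j\,\partial_i\partial_ju>0.$$

This does not change the sums inside either group, so the final signs satisfy (A3).

For merges inside groups of about $r$ indices, form the diagonal blocks of the Hessian explicitly. This needs $O(N/r)$ products of matrices of order $O(r)$. For larger groups, each term of the sum is the Frobenius inner product of

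$$\sum_{i\in\mathcal I}\xi_ix_i\tilde x_i^T\qquad\text{and}\qquad\sum_{j\in\mathcal J}\xi_jv_j\tilde v_j^T.$$

These matrices are computed for the groups of about $r$ indices by $O(N/r)$ further products, and are then added or subtracted at each merge. The total cost is $O(Nr^{\omega-1})$ operations, or depth $O(\log^2N)$. So each step takes one round. □
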